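# Beyond Tight Relaxations - Polylogarithmic Lower Bounds for Submodular Balanced Graph Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every balanced graph cut criterion has a tight continuous relaxation, whose denominator is convex if the balancing set function is submodular. We study how well such criteria can be optimized globally. First, unless NP has quasi-polynomial algorithms, they cannot be approximated within $(\log n)^{1/2-\eta}$ for any $\eta>0$. This holds already for sums of truncated Cheeger terms, and on graphs where the value of the Cheeger cut can be approximated within $O((\log n)^{\eta})$. Second, if the balancing function is accessed through its values, a polylogarithmic loss is unavoidable without any complexity assumption, even with unlimited computing time. Both results follow from a reduction which transfers the hardness of a directed cut problem to undirected graphs.

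## 1 Introduction

Graph-based clustering looks for a partition whose cut is small compared to a balancing term. Hein and Setzer [12] proved that every criterion of this form has a tight continuous relaxation, and they proposed the descent method RatioDCA for it. Their guarantee is local: a given partition is improved or the method stops. For submodular balancing functions, which had been used for clustering in [21, 14], they leave open whether the criterion can be minimized efficiently. As the Cheeger cut is NP-hard, the question is how closely the optimum can be approximated, and what the additional modeling freedom costs. On graphs with $n$ vertices the Cheeger cut and the normalized cut admit the factor $O(\sqrt{\log n})$ [2], and the decomposition of Räcke [23] yields $O(\log n)$ for all submodular balancing functions. The strongest published lower bound under a standard assumption that we know of is inherited from the ratio cut, for which every constant factor is NP-hard [22].

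In this work we prove hardness within $(\log n)^{1/2-\eta}$ for sums of the truncated Cheeger terms introduced in [12]. The hardness is caused by the balancing function, since the classical criteria are much easier on the graphs we construct. Moreover, we prove an unconditional lower bound $(\log n)^c$ for all methods which evaluate a submodular balancing function at most quasi-polynomially often. This covers RatioDCA with any initialization and restart strategy within that budget.

The idea is that an undirected graph which is saturated by a flow behaves like a directed graph, except that every cut pays the value of the flow. This fixed cost hides the much larger approximation gaps of directed problems. We nest the graph into its own edges, so that the fixed cost is paid once while the balancing term is collected on every level.

## 2 Balancing Functions, Unique Games and Low-Degree Tests

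This section fixes the notation and states the three external results used in the proofs of our theorems. As in [12], graphs are weighted and undirected, $n=|V|$, $\overline A=V\setminus A$, and balancing set functions carry a hat. We write $\mathrm{cut}(A)$ for $\mathrm{cut}(A,\overline A)$. Logarithms are to base two.

**Definition 2.1** *A **submodular balancing function** is a symmetric submodular set function $\hat S:2^V\to\mathbb R_+$ with $\hat S(\emptyset)=0$. We set $\phi(A)=\mathrm{cut}(A)/\hat S(A)$, with $\phi(A)=\infty$ if $\hat S(A)=0$, and $\phi^*=\min_A\phi(A)$.*

The Lovász extension $S$ of $\hat S$ is convex. Its value and its standard subgradient at a point are computed from $n$ values of $\hat S$. For $h\subset V$ with $|h|\ge2$ let
$$\hat T_h(A)=\min\{|A\cap h|,\ |\overline A\cap h|,\ 1\}.$$
This is the truncated Cheeger term of [12] with vertex weights $\mathbf 1_h$ and $\alpha=1/|h|$. Non-negative combinations of these terms are submodular balancing functions. The resulting criterion is also known as Steiner ratio cut or sparsest cut with hypergraph demands [19, 13].

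**Definition 2.2** *A **unique game** is an explicitly given distribution of triples $(u,v,\sigma)$, where $u$ is a left vertex, $v$ a right vertex and $\sigma$ a permutation of $[L]$. A labeling $\lambda$ satisfies the triple if $\sigma(\lambda(u))=\lambda(v)$. The **value** is the largest probability of this event over all labelings.*

The following result builds on the 2-to-2 games theorem, see [16].

**Proposition 2.1 ([4])** *For every $\gamma>0$ there is an $L$ such that it is NP-hard to distinguish the following two kinds of unique games.*

- *(Yes) There are a labeling and a set of left vertices of probability at least $1/3$ such that all triples at these vertices are satisfied.*
- *(No) The value is at most $\gamma$.*

**Proposition 2.2 ([8, Corollary 1.3])** *If a unique game has value at most $\gamma$, then its $j$-fold parallel repetition has value at most $(4\gamma)^{j/4}$.*

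**Proposition 2.3 ([11, Theorem 1.5])** *There is a constant $\tau_0>0$ with the following property. Let $\mathbb F$ be a field with $q$ elements and $g:\mathbb F^k\to\mathbb F$. For every affine line $\lambda$ let $a_\lambda$ be a polynomial of degree at most $d$ on $\lambda$. Suppose that $g(z)=a_\lambda(z)$ with probability at least $\alpha'$ for a uniformly random pair $z\in\lambda$, where $\alpha'>\alpha>(d/q)^{\tau_0}$. Then $g$ agrees with a polynomial of degree at most $d$ on at least a fraction $\alpha'-\alpha$ of $\mathbb F^k$.*

## 3 Lower Bounds for Balanced Graph Cuts

Our first result concerns explicitly given balancing functions.

**Theorem 3.1** *For every $\eta>0$ there is a deterministic quasi-polynomial time reduction which maps a 3-SAT formula to a graph on $n$ vertices and a function $\hat S=\sum_h c_h\hat T_h$ with $c_h\ge0$, such that*

1. *if the formula is satisfiable, then $\phi^*<\frac12(\log n)^{-(1/2-\eta)}$,*
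2. *if it is not satisfiable, then $\phi^*\ge\frac12$.*

*The graph has treewidth at most $2^{(\log n)^\eta}$. In particular, no quasi-polynomial algorithm approximates $\phi^*$ within $(\log n)^{1/2-\eta}$ unless $\mathrm{NP}\subset\mathrm{DTIME}(2^{(\log N)^{O(1)}})$.*

Note that on graphs of treewidth $w$ the flow relaxation approximates the values of the Cheeger cut and the normalized cut within $O(\log w)$ [7]. On our instances this is $O((\log n)^\eta)$. Thus Theorem 3.1 separates submodular balancing from the classical criteria on the same class of graphs.

The second result needs no complexity assumption.

**Theorem 3.2** *For every $a\ge1$ there are $c>0$ and a sequence of graphs with $n\to\infty$ for which the following holds. Consider a randomized algorithm which knows the graph, has unlimited computing time, and evaluates $\hat S$ at most $2^{(\log n)^a}$ times. Then there is a submodular balancing function for which the algorithm finds a set with $\phi(A)\le(\log n)^c\phi^*$ only with probability $o(1)$.*

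| Balancing function | Approximation factor | Lower bound |
|---|---|---|
| Cheeger cut, ratio cut | $O(\sqrt{\log n})$ [2] | every constant [22] |
| Sum of truncated Cheeger terms | $O(\log n)$ [13] | $(\log n)^{1/2-\eta}$, Theorem 3.1 |
| Submodular, given by an oracle | $O(\log n)$, from [23] | $(\log n)^c$ unconditionally, Theorem 3.2 |

Table 1: Approximability of balanced graph cuts.

The upper bound in the last row is a direct consequence of [23]. There one computes a distribution of trees with leaf set $V$, where an edge with leaf set $C$ on one side has capacity $\mathrm{cut}(C)$. Every $A$ is separated from $\overline A$ by tree edges of expected total capacity $O(\log n)\,\mathrm{cut}(A)$. Up to an additive constant, $\mathbf 1_A$ is a signed sum of the corresponding vectors $\mathbf 1_C$, so that $\hat S(A)\le\sum\hat S(C)$. Hence the best set $C$ is an $O(\log n)$-approximation.

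We briefly compare with earlier lower bounds. Superconstant hardness of sparsest cut was first obtained under the unique games conjecture [6, 18]. In the oracle model, the polynomial bounds of [24] hide a submodular function in the numerator, whereas our numerator is a known graph cut. For maximizing a symmetric submodular function alone, the oracle threshold is only the factor two [9].

The recursive replacement of edges used below appears in [10] for sparsest cut and in [1] for robust network design. The latter work obtains a nearly logarithmic gap, but it uses general demand polytopes and needs no submodularity. Simulating arcs by saturated undirected edges is known from maximum flow, see [20].

### 3.1 Powers of a Gadget

A *gadget* is a weighted graph $\Gamma=(W,E)$ with $|W|\ge3$ and $|E|\ge2$, two terminals $s,t\in W$, and a submodular balancing function $\hat R$ on $W$. Let $\mathrm{sep}(A)=1$ if $A$ contains exactly one terminal, and $\mathrm{sep}(A)=0$ otherwise.

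**Definition 3.1** *A gadget is **$\varepsilon$-sound** if for all $A\subset W$,*
$$\mathrm{cut}(A)\ge \mathrm{sep}(A)\qquad\text{and}\qquad \mathrm{cut}(A)-\hat R(A)\ge(1-\varepsilon)\,\mathrm{sep}(A).$$
*It is **$(\varepsilon,H)$-complete** if some $A$ with $\mathrm{sep}(A)=1$ satisfies $1\le\mathrm{cut}(A)\le1+\varepsilon$ and $\hat R(A)\ge H\varepsilon$.*

Let $G_0$ be a single edge $st$ of weight one, and let $\hat S_0=0$. We obtain $G_{j+1}$ from $\Gamma$ by replacing every edge $e$ by a copy of $G_j$. The weights of this copy are multiplied by $w_e$, and its terminals are identified with the ends of $e$. If $V_e$ denotes its vertex set, we put
$$\hat S_{j+1}(A)=\hat R(A\cap W)+\sum_{e\in E}w_e\,\hat S_j(A\cap V_e).$$
This is again a submodular balancing function.

Note that $G_k$ does not depend on $\hat R$. It contains $\sum_{j<k}|E|^j\le n$ copies of $W$, and its number of vertices satisfies $2^k\le n\le|W||E|^k$. The copies of $W$ are the bags of a tree decomposition.

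**Lemma 3.1** *Let $k=1/\varepsilon$ be an integer and consider $(G_k,\hat S_k)$. If the gadget is $\varepsilon$-sound, then $\phi^*\ge1/2$. If it is $(\varepsilon,H)$-complete, then $\phi^*\le3/H$.*

**Proof:** For a sound gadget we show by induction that for $j\le k$ and all $A$,
$$2\,\mathrm{cut}_{G_j}(A)-\hat S_j(A)\ge(2-j\varepsilon)\,\mathrm{sep}(A).$$
This is clear for $j=0$. For the step we apply the hypothesis in every copy of $G_j$. With $B=A\cap W$ we get
$$\begin{aligned}2\,\mathrm{cut}_{G_{j+1}}(A)-\hat S_{j+1}(A)&\ge(2-j\varepsilon)\,\mathrm{cut}_\Gamma(B)-\hat R(B)\\&=(1-j\varepsilon)\,\mathrm{cut}_\Gamma(B)+\big(\mathrm{cut}_\Gamma(B)-\hat R(B)\big)\\&\ge\big(2-(j+1)\varepsilon\big)\,\mathrm{sep}(A).\end{aligned}$$
Thus $\hat S_k\le2\,\mathrm{cut}_{G_k}$.

For a complete gadget let $B$ be the set in Definition 3.1 and $c=\mathrm{cut}_\Gamma(B)$. Start with $A_0=\{s\}$. Let $A_{j+1}$ agree with $B$ on $W$, and with $A_j$ or its complement on the copy of every edge cut by $B$. All other copies are not split. Then $\mathrm{cut}(A_j)=c^j$ and $\hat S_{j+1}(A_{j+1})\ge H\varepsilon+c\,\hat S_j(A_j)$. Hence $\hat S_k(A_k)\ge H$ and $\mathrm{cut}(A_k)\le(1+\varepsilon)^k\le3$. □

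### 3.2 Gadgets from One-Sided Constraints

Let $(x,y)$ be a random element of a finite set $X\times Y$ with positive marginals $\mu$ and $\nu$. Let $\theta>0$, and let $F:2^X\to\mathbb R_+$ be monotone and submodular with $F(U)\le\mu(U)$ for all $U$. We define a gadget on $W=X\sqcup Y\sqcup\{s,t\}$ by the weights
$$w_{tx}=\mu(x),\qquad w_{xy}=\Pr(x,y),\qquad w_{ys}=\nu(y),\qquad w_{yt}=\theta\nu(y),$$
and by
$$\hat R(A)=\begin{cases}F(A\cap X),&t\notin A,\\ F(X\setminus A),&t\in A.\end{cases}$$
The function $\hat R$ is symmetric. If $t$ lies in both or in neither of two sets $A,B$, the submodular inequality is inherited from $F$. If $t\in B\setminus A$, monotonicity gives $\hat R(A\cup B)\le\hat R(B)$ and $\hat R(A\cap B)\le\hat R(A)$. Thus $\hat R$ is submodular.

For $Q\subset Y$ let
$$\mathrm{core}(Q)=\{x\in X\mid \Pr(y\in Q\mid x)\ge1/2\}.$$

**Proposition 3.1** *The gadget above has the following properties.*

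1. *If $F(\mathrm{core}(Q))\le\theta\nu(Q)+\varepsilon$ for all $Q\subset Y$, then it is $\varepsilon$-sound.*
2. *If there are $U\subset X$ and $Q\subset Y$ with $\Pr(x\in U,\,y\notin Q)=0$, $\theta\nu(Q)\le\varepsilon$ and $F(U)\ge H\varepsilon$, then it is $(\varepsilon,H)$-complete.*

**Proof:** By symmetry let $t\notin A$. Put $U=A\cap X$, $Q=A\cap Y$ and $\Delta=\Pr(x\in U,\,y\notin Q)$. The cut edges between $X$ and $Y$ have weight $2\Delta+\nu(Q)-\mu(U)$. Adding the other edges gives
$$\mathrm{cut}(A)=2\Delta+\theta\nu(Q)+\begin{cases}1,&s\in A,\\2\nu(Q),&s\notin A.\end{cases}$$
This proves the second claim, with $A=U\cup Q\cup\{s\}$. It also shows $\mathrm{cut}\ge\mathrm{sep}$.

If $s\notin A$, then $F(U)\le\mu(U)\le\Delta+\nu(Q)\le\mathrm{cut}(A)$. If $s\in A$, we use $\mu(U\setminus\mathrm{core}(Q))\le2\Delta$ and obtain
$$F(U)\le F(\mathrm{core}(Q))+2\Delta\le\mathrm{cut}(A)-1+\varepsilon.\qquad\square$$

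The depth $1/\varepsilon$ determines $\log n$ up to the logarithm of the gadget size. For Theorem 3.1 we therefore need $H$ close to $\varepsilon^{-1/2}$.

## 4 Sums of Truncated Cheeger Terms

### 4.1 Construction

We combine a repeated unique game with the biased long code, which we decode through influences as in [17]. Fix an integer $\ell\ge6$ and the constants
$$D=2\ell,\qquad p=2D+2,\qquad b=8^p\,2^D\,4^{D^2}+65,\qquad q=b^{-\ell},\qquad m=b^{\ell+1}.$$
We start from a unique game as in Proposition 2.1. The constant $\gamma<1/4$ depends only on $\ell$ and is chosen in Lemma 4.3. For an integer $r\ge1$ put
$$\theta=m^{-r}b^{4r},\qquad \varepsilon=\theta q^r=b^{-(2\ell-3)r},\qquad H=b^{(\ell-5)r}.$$

**The pair $(x,y)$:** Let $\Lambda=[r]\times[L]$ and call $\{i\}\times[L]$ the $i$-th block. Draw $r$ independent triples of the game. They form tuples $u$ and $v$ and a permutation $\sigma$ of $\Lambda$ which preserves the blocks. Independently, let $\beta\subset\Lambda$ contain each element with probability $q$. Let $\xi\subset\beta$ keep each element with probability $1/b$, all choices being independent. We set
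$$x=(u,\xi),\qquad y=(v,\sigma\beta).$$
Thus $\xi$ contains each element of $\Lambda$ with probability $1/m$.

**The function $F$:** Draw $u$. For every $i\in[r]$ draw $m$ independent subsets $\xi_{i1},\dots,\xi_{im}$ of the $i$-th block, each containing every element independently with probability $1/m$. Define
$$h=\{(u,\ \xi_{1j_1}\cup\dots\cup\xi_{rj_r})\mid j\in[m]^r\},\qquad F(U)=m^{-r}\Pr(h\cap U\ne\emptyset).$$
Then $F$ is monotone and submodular, and $\hat R=m^{-r}\,\mathbb E\,\hat T_{h\cup\{t\}}$. Hence $\hat S_k$ has the form required in Theorem 3.1.

Each of the $m^r$ listed members of $h$ has law $\mu$. Suppose that membership in $U$ depends only on $u$ and on the part of $\xi$ in a set $J\subset[r]$ of blocks. Then the union bound gives
$$F(U)\le m^{|J|-r}\mu(U).\tag{1}$$
In particular $F\le\mu$.

**Lemma 4.1** *In the yes case the gadget is $(\varepsilon,H)$-complete.*

**Proof:** Let $\lambda$ be the labeling in Proposition 2.1. Let $U$ consist of the $(u,\xi)$ such that for all $i$ the vertex $u_i$ lies in the distinguished set and $(i,\lambda(u_i))\in\xi$. Let $Q$ consist of the $(v,\beta)$ with $(i,\lambda(v_i))\in\beta$ for all $i$. Then $x\in U$ implies $y\in Q$, and $\theta\nu(Q)=\theta q^r=\varepsilon$. Finally, $\frac13(1-(1-1/m)^m)\ge\frac15$ gives
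$$F(U)\ge(5m)^{-r}\ge(bm)^{-r}=H\varepsilon.\qquad\square$$

### 4.2 A Moment Inequality

The next lemma is a version of the hypercontractive inequality for global functions of [15]. We include a short proof. We write $\zeta_I=\prod_{i\in I}\zeta_i$.

**Lemma 4.2** *Let $p\ge4$ be even. Let $\zeta_1,\dots,\zeta_N$ be independent with $\mathbb E\zeta_i=0$, $\mathbb E\zeta_i^2\le(p^22^p)^{-1}$ and $|\zeta_i|\le B$. Then for all vectors $c_I$, $I\subset[N]$, in a Euclidean space,*
$$\mathbb E\Big\|\sum_Ic_I\zeta_I\Big\|^p\le\sum_IB^{(p-2)|I|}\Big(\sum_{I'\supset I}\|c_{I'}\|^2\Big)^{p/2}.$$

**Proof:** The Hessian of $\|\cdot\|^p$ at $z$ has norm at most $p^2\|z\|^{p-2}$. Thus Taylor's formula gives
$$\|c+z\|^p\le\|c\|^p+p\|c\|^{p-2}\langle c,z\rangle+p^22^p\big(\|c\|^{p-2}\|z\|^2+\|z\|^p\big).$$
With $z=\zeta_Nd$ we obtain
$$\mathbb E\|c+\zeta_Nd\|^p\le\|c\|^p+\|c\|^{p-2}\|d\|^2+B^{p-2}\|d\|^p\le\big(\|c\|^2+\|d\|^2\big)^{p/2}+B^{p-2}\|d\|^p.$$
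We use induction on $N$, the case $N=0$ being trivial. Write the sum as $f_0+\zeta_Nf_1$, where $f_0,f_1$ do not depend on $\zeta_N$. Its $p$-th moment is at most $\mathbb E\|(f_0,f_1)\|^p+B^{p-2}\,\mathbb E\|f_1\|^p$. The induction hypothesis for the pair $(f_0,f_1)$ gives the terms with $N\notin I$, and for $f_1$ it gives those with $N\in I$. □

### 4.3 Soundness

We call $J\subset[r]$ *small* if $|J|\le r/\ell$, and we write $\beta_J$ for the part of $\beta$ in the blocks of $J$. A set $Q\subset Y$ is *spread* if the functions $g_v(\beta)=\mathbf 1_Q(v,\beta)$ satisfy
$$\mathbb E[g_v\mid\beta_J]\le b^{-r}\quad\text{for all }v,\text{ all small }J\text{ and all values of }\beta_J.\tag{2}$$

**Lemma 4.3** *If $\gamma$ is small enough in terms of $\ell$, then in the no case every spread set $Q$ satisfies*
$$\mu\{x\mid\Pr(y\in Q\mid x)\ge1/4\}\le\varepsilon.$$

**Proof:** Define $g_u(\beta)=\mathbb E_{v,\sigma\mid u}\,g_v(\sigma\beta)$ and $Tg(\xi)=\mathbb E[g(\beta)\mid\xi]$. Then $g_u$ takes values in $[0,1]$ and also satisfies (2). Moreover, $\Pr(y\in Q\mid x)=Tg_u(\xi)$.

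Let $\chi_i=(\mathbf 1_{i\in\beta}-q)/\sqrt{q(1-q)}$ for $i\in\Lambda$. The products $\chi_I$ form an orthonormal basis. We have $T\chi_I=\zeta_I$, where the variables $\zeta_i=T\chi_i$ are independent and centered, with
$$\mathbb E\zeta_i^2=\frac{1-q}{b(1-q/b)}\le\frac1b,\qquad|\zeta_i|\le q^{-1/2}.$$
For a function $g$ with values in $[0,1]$ put
$$\mathrm{Inf}_I(g)=\sum_{I'\supset I,\ |I'|\le Dr}\langle g,\chi_{I'}\rangle^2.$$
This is at most one and vanishes for $|I|>Dr$. Furthermore, $\sum_I\mathrm{Inf}_I(g)\le2^{Dr}$. Let $\tau=(q^D/b)^r$. We call $u$ *bad* if $\mathrm{Inf}_I(g_u)\ge\tau$ for some $I$ which meets more than $r/\ell$ blocks.

*Tuples which are not bad.* We claim that for such $u$ and all $I$,
$$\mathrm{Inf}_I(g_u)\le q^{|I|}(4^D/b)^r.\tag{3}$$
We may assume $|I|\le Dr$. If $I$ meets more than $r/\ell$ blocks, (3) follows from the definition of $\tau$. Otherwise consider the function $\sum_{I'\supset I}\langle g_u,\chi_{I'}\rangle\chi_{I'\setminus I}$. It equals $(q(1-q))^{|I|/2}$ times an alternating sum of the $2^{|I|}$ functions obtained from $g_u$ by fixing $\beta\cap I$. By (2), each of these has squared norm at most $b^{-r}$. Hence $\mathrm{Inf}_I(g_u)\le(4q)^{|I|}b^{-r}$, which gives (3).

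Split $g_u=g'+g''$, where $g'$ contains the terms of degree at most $Dr$. As $b\ge p^22^p$ and $(p-2)/2=D$, Lemma 4.2 and (3) yield
$$\mathbb E(Tg')^p\le\sum_I\mathrm{Inf}_I(g_u)\big(q^{-|I|}\,\mathrm{Inf}_I(g_u)\big)^D\le\big(2^D4^{D^2}\big)^r\,b^{-Dr}.$$
The $\zeta_I$ are orthogonal, so that $\mathbb E(Tg'')^2\le b^{-Dr}$. Markov's inequality at level $1/8$ for both parts gives
$$\Pr_\xi(Tg_u\ge1/4)\le\Big(8^p\big(2^D4^{D^2}\big)^r+64\Big)b^{-Dr}.\tag{4}$$

*Bad tuples.* For every bad $u$ fix a witnessing set $I$. By convexity, $\mathbb E_{v,\sigma\mid u}\,\mathrm{Inf}_{\sigma I}(g_v)\ge\tau$. Hence, with probability at least $\tau/2$, the set $\sigma I$ belongs to the list $\{I'\mid\mathrm{Inf}_{I'}(g_v)\ge\tau/2\}$. This list has at most $2^{Dr+1}/\tau$ members.

Consider the following strategy for the $r$-fold repeated game. The left player answers with an element of $I$ in every block met by $I$. The right player picks a uniformly random member of the list of $v$, and answers with a uniformly random element of it in every block it meets. All other answers are arbitrary. If the right player has picked $\sigma I$, then the answers match in all blocks met by $I$ with probability at least $2^{-|I|}\ge2^{-Dr}$. So the players win more than $r/\ell$ of the games with probability at least $\Pr(u\text{ bad})\,\tau^2/4^{Dr+1}$.

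For a fixed set of games we can condition on the remaining triples and on the random choices of the players, and then apply Proposition 2.2. A union bound over the at most $2^r$ sets shows
$$\Pr(u\text{ bad})\le4^{Dr+1}\tau^{-2}\,2^r(4\gamma)^{r/(4\ell)}\le\Big(8\cdot4^Db^2q^{-2D}(4\gamma)^{1/(4\ell)}\Big)^r.$$
We choose $\gamma$ so that the last bracket is at most $b^{-D}$. Together with (4) and the definition of $b$, the measure in the lemma is at most $b^{-(D-1)r}\le\varepsilon$. □

Sets which are not spread are handled by (1). This is the reason for the product structure of $h$.

**Lemma 4.4** *In the no case the gadget is $\varepsilon$-sound.*

**Proof:** Let $Q\subset Y$. For small $J$ let $Q_J$ be the set of all $(v,\beta)\in Y$ with $\mathbb E[\mathbf 1_Q(v,\cdot)\mid\beta_J]>b^{-r}$. Then $\nu(Q_J)\le b^r\nu(Q)$. The set $Q'=Q\setminus\bigcup_JQ_J$ is spread, because every fiber which violates (2) has been removed entirely.

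The set $\mathrm{core}(Q)$ is contained in the union of the sets
$$U'=\{x\mid\Pr(y\in Q'\mid x)\ge1/4\},\qquad U_J=\{x\mid\Pr(y\in Q_J\mid x)\ge2^{-r}/4\}.$$
Lemma 4.3 gives $F(U')\le\mu(U')\le\varepsilon$. Markov's inequality gives $\mu(U_J)\le4(2b)^r\nu(Q)$. Membership in $U_J$ depends only on $u$ and $\xi_J$, and $m^{|J|}\le b^{2r}$. Hence by (1),
$$\sum_JF(U_J)\le2^r\,m^{-r}b^{2r}\cdot4(2b)^r\nu(Q)\le\theta\nu(Q).$$
As $F$ is subadditive, Proposition 3.1 applies. □

**Proof of Theorem 3.1:** Choose $\ell$ with $\frac{\ell-5}{2\ell-2}>\frac12-\eta$ and $\frac1{2\ell-3}<\eta$. Reduce the formula to a unique game of size $N$, which we may assume to be large. Let $r$ be minimal with $b^r\ge(\log N)^2$.

The gadget and all terms of $\hat R$ can be listed in time $N^{O(r)}=2^{O(b^r)}$. The depth $k=1/\varepsilon=b^{(2\ell-3)r}$ is polylogarithmic in $N$. Thus $(G_k,\hat S_k)$ is constructed in quasi-polynomial time, and
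$$b^{(2\ell-3)r}\le\log n=O\big(b^{(2\ell-2)r}\big).$$
In the no case, Lemmas 4.4 and 3.1 give $\phi^*\ge1/2$. In the yes case, Lemmas 4.1 and 3.1 give
$$\phi^*\le3b^{-(\ell-5)r}=O\big((\log n)^{-(\ell-5)/(2\ell-2)}\big).$$
Finally, the logarithm of the treewidth is $O(b^r)=O((\log n)^{1/(2\ell-3)})$. □

## 5 Balancing Functions Given by an Oracle

Now the graph is fixed, and the good partition is hidden in $\hat S$. The candidates are indexed by low-degree polynomials. We construct a submodular function which is small on all candidates, but which can be raised on any one of them without changing the answers to typical queries. The notation of Section 4 is not used any more.

Fix an integer $d>3a$ and let $H$ be a large power of two. Put
$$K=32H^2,\qquad\rho=\frac1{6KH},\qquad B=\frac{12H}\rho,\qquad\alpha=\frac\rho{200B}.$$
Let $\mathbb F$ be a field with $q=H^C$ elements, and let $\kappa=d/q$. As $1/\alpha$ is polynomial in $H$, we can choose the integer constant $C$ such that $\kappa<\min\{\alpha^3,\alpha^{1/\tau_0}\}$ for all large $H$. Finally, set
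$$\varepsilon=\frac1{Hq^{d+1}},\qquad\theta=q\varepsilon,\qquad k=\frac1\varepsilon.$$

Let $x=(\lambda,\psi)$ consist of a uniformly random affine line $\lambda\subset\mathbb F^k$ and a uniformly random polynomial $\psi$ of degree at most $d$ on it. Let $y=(z,\psi(z))$ for a uniformly random $z\in\lambda$. Both marginals are uniform. We write $\omega=q^{d+1}\mu$, so that $\omega(U)$ is the average number of elements of $U$ per line. For a set $M$ of lines, $\pi(M)$ denotes its fraction among all lines.

Let $\mathcal P$ be the set of polynomials of degree at most $d$ on $\mathbb F^k$. For $P\in\mathcal P$ let $U_P$ be the set of all pairs $(\lambda,P|_\lambda)$. Distinct polynomials agree on at most a fraction $\kappa$ of the points. Hence $\omega(U_P)=1$ and $\omega(U_P\cap U_{P'})\le\kappa$ for $P\ne P'$.

### 5.1 The Hidden Function

The following construction adapts the matroids of Balcan and Harvey [3]. For $J\subset\mathcal P$ and a set $M$ of lines let
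$$Z(J,M)=\bigcup_{P\in J}U_P\ \cup\ \{(\lambda,\psi)\mid\lambda\in M\},\qquad c(J,M)=\frac{2|J|}K-\kappa\binom{|J|}2+(3K-|J|)\,\pi(M).$$
As $\kappa\le K^{-2}$, we have
$$c(J,M)\ge|J|/K+K\pi(M)\qquad\text{if }|J|\le2K.\tag{5}$$
For $\mathcal A\subset\mathcal P$ we define
$$f_{\mathcal A}(U)=\min\Big\{1,\ \min_{J\subset\mathcal A,\ |J|\le K,\ M}\ \big[c(J,M)+\omega(U\setminus Z(J,M))\big]\Big\}.$$

**Lemma 5.1** *The function $f_{\mathcal A}$ is monotone and submodular, and $0\le f_{\mathcal A}\le\omega$. If $P\notin\mathcal A$, then $f_{\mathcal A}(U_P)=1$.*

**Proof:** Monotonicity is clear. The two bounds follow from (5) and from the choice $J=M=\emptyset$. For $P\notin J$ we have $\omega(U_P\setminus Z(J,M))\ge1-\kappa|J|-\pi(M)$, and (5) gives the last claim.

For submodularity take $U,U'\subset X$. If one of them has value one, the inequality follows from monotonicity. Otherwise let $(J,M)$ and $(J',M')$ be minimizers, with sets $Z$ and $Z'$. We bound $f_{\mathcal A}(U\cap U')$ by the pair $(J\cap J',M\cap M')$, and $f_{\mathcal A}(U\cup U')$ by the pair $(J\cup J',M\cup M')$. The latter bound is valid also if $|J\cup J'|>K$, since then $c\ge1$ by (5).

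Comparing elementwise shows
$$\omega\big((U\cup U')\setminus(Z\cup Z')\big)+\omega\big((U\cap U')\setminus(Z\cap Z')\big)\le\omega(U\setminus Z)+\omega(U'\setminus Z').$$
Here $Z\cup Z'=Z(J\cup J',M\cup M')$. The set $(Z\cap Z')\setminus Z(J\cap J',M\cap M')$ has measure $\omega$ at most
$$\kappa\,|J\setminus J'|\,|J'\setminus J|+|J\setminus J'|\,\pi(M'\setminus M)+|J'\setminus J|\,\pi(M\setminus M').$$
This expression equals $c(J,M)+c(J',M')-c(J\cup J',M\cup M')-c(J\cap J',M\cap M')$. Adding up proves submodularity. □

Next we show that the polynomials account for all sets of small cost. This is the usual passage from a low-degree test to its list-decoding form.

**Lemma 5.2** *If $H$ is large and $q\nu(Q)\le H$, then $\mathrm{core}(Q)\subset Z(J,M)$ for some $J$ and $M$ with $|J|\le8H$ and $\pi(M)\le\rho$.*

**Proof:** The lists $Q_z=\{e\in\mathbb F\mid(z,e)\in Q\}$ have average size at most $H$. We call $\Pr_z(P(z)\in Q_z)$ the agreement of $P$. If $j$ polynomials have agreement at least $\alpha'$, then inclusion-exclusion gives $j\alpha'-\kappa j^2/2\le H$. For $\alpha'\in\{\alpha,1/4\}$ this fails at $j=2H/\alpha'$. Thus the set $\mathcal L$ of polynomials with agreement at least $\alpha$ has at most $2H/\alpha$ members, and the set $J$ of those with agreement at least $1/4$ has at most $8H$ members. We take $M=M_1\cup M_2\cup M_3$ as follows.

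Call $z$ heavy if $|Q_z|>B$. At most a fraction $\rho/12$ of the points is heavy. Let $M_1$ consist of the lines on which at least a quarter of the points is heavy. Then $\pi(M_1)\le\rho/3$.

Let $M_2$ consist of the lines $\lambda$ with $(\lambda,P|_\lambda)\in\mathrm{core}(Q)$ for some $P\in\mathcal L\setminus J$. Two distinct points of a random line form a uniformly random pair of distinct points. Hence the density of a fixed set on a random line has variance at most $1/(4q)$. Chebyshev's inequality gives $\pi(M_2)\le4|\mathcal L|/q\le\rho/3$.

Let $M_3$ consist of the lines $\lambda\notin M_1$ which carry an element $(\lambda,\psi_\lambda)\in\mathrm{core}(Q)$ such that $\psi_\lambda$ is not the restriction of a member of $\mathcal L$. It remains to exclude $\pi(M_3)>\rho/3$.

Put $Q'_z=\emptyset$ for heavy $z$, and $Q'_z=Q_z\setminus\{P(z)\mid P\in\mathcal L\}$ otherwise. On a line in $M_3$, at least a fraction $\frac12-\frac14-\kappa|\mathcal L|\ge\frac18$ of the points satisfies $\psi_\lambda(z)\in Q'_z$. On the other lines define $\psi_\lambda$ arbitrarily. Choose the values $g(z)$ independently, uniformly from $Q'_z$ if this set is non-empty, and uniformly from $\mathbb F$ otherwise.

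Suppose that $\pi(M_3)>\rho/3$. Then the expected acceptance probability of $g$ and $(\psi_\lambda)$ in the test of Proposition 2.3 is at least $\rho/(24B)>8\alpha$. So with probability at least $4\alpha$ over $g$, the acceptance probability is at least $4\alpha$.

On the points with $Q'_z\ne\emptyset$, any $P\in\mathcal P$ agrees with $g$ in at most $\alpha q^k$ places. Indeed, it does so nowhere if $P\in\mathcal L$, and otherwise its agreement is less than $\alpha$. On the remaining points, Hoeffding's inequality bounds the number of agreements by $(1/q+\alpha)q^k$ for all $P$ simultaneously. The failure probability is at most $q^{(k+1)^d}\exp(-2\alpha^2q^k)$, which is less than $4\alpha$ for large $H$.

Thus some $g$ is accepted with probability at least $4\alpha$ and agrees with every $P\in\mathcal P$ on a fraction less than $3\alpha$. This contradicts Proposition 2.3. □

### 5.2 The Query Bound

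**Proof of Theorem 3.2:** Let $\hat S$ be the function on $G_k$ obtained from $F=q^{-(d+1)}f_{\mathcal P}$. For $P\in\mathcal P$ let $\hat S^P$ be the one obtained from $F=q^{-(d+1)}f_{\mathcal P\setminus\{P\}}$. By Lemma 5.1 all these choices of $F$ are admissible in Section 3.2, and the graph is the same for all of them.

For $\hat S$, the first condition of Proposition 3.1 reads $f_{\mathcal P}(\mathrm{core}(Q))\le(q\nu(Q)+1)/H$. It is trivial if $q\nu(Q)>H$. Otherwise Lemma 5.2 gives
$$f_{\mathcal P}(\mathrm{core}(Q))\le16H/K+3K\rho=1/H.$$
By Lemma 3.1 every set has ratio at least $1/2$ with respect to $\hat S$.

For $\hat S^P$, the second condition of Proposition 3.1 holds with $U=U_P$ and $Q=\{(z,P(z))\mid z\in\mathbb F^k\}$. So the optimal ratio with respect to $\hat S^P$ is at most $3/H$.

Fix the random choices of the algorithm and run it on $\hat S$. We count its output as one more query. A query evaluates $f_{\mathcal P}$ on at most $n$ sets, one for each copy of the gadget. For each such set of value less than one, fix a minimizer $(J,M)$ and mark the members of $J$. In total at most $(2^{(\log n)^a}+1)\,nK$ polynomials are marked. If $P$ is not marked, then removing it from $\mathcal P$ changes none of these values. In this case the run on $\hat S^P$ is identical, and its output has ratio at least $1/2$.

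The gadget has $q^{O(k)}$ edges, so that $\log n=O(k^3)$. On the other hand, $\log|\mathcal P|\ge k^d/d!$. As $d>3a$, a uniformly random $P$ is marked with probability $o(1)$. Averaging over the random choices, there is a $P$ for which the algorithm achieves a factor less than $H/6$ only with probability $o(1)$. Since $\log n\le H^{O(1)}$, we have $H/6>(\log n)^c$ for some $c>0$ which depends only on $a$. □

## 6 Discussion

Unless NP has quasi-polynomial algorithms, the best approximation factor for submodular balanced graph cuts lies between $(\log n)^{1/2-o(1)}$ and $O(\log n)$. We do not determine the exponent, and the unconditional exponent $c$ in Theorem 3.2 is small and has not been optimized.

The exponent $1/2$ is the limit of Proposition 3.1 whenever $F(X)$ is the same in both cases. Its first condition gives $F(X)\le\theta+\varepsilon$, and its second gives $H\varepsilon\le\mu(U)\le\varepsilon/\theta$. Together they imply $H=O(\varepsilon^{-1/2})$. It remains open whether the factor $O(\sqrt{\log n})$, which is available for all balancing functions that are graph cut functions [5], extends to every submodular balancing function.
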